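# Sharp Rank Thresholds for Equivariant Conjoint Attention on Connected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph conjoint attention networks (CATs) steer attention with a low-rank matrix, the structural intervention, which enters through a softmax over each neighborhood. In this paper, we ask how large its rank must be for a message-passing network that receives these softmax scores to distinguish all connected, featureless graphs with $N$ nodes. The intervention may be any deterministic, isomorphism-equivariant function of the graph.

Let $\Delta$ be a fixed bound on the degree and put $\theta=(\Delta(\Delta-1)N)^{1/3}$. For every prime power $\Delta\ge3$, rank $\lfloor\theta\rfloor$ is necessary for infinitely many $N$. For every $\Delta\ge121$ and all large $N$, rank $\lceil\theta\rceil$ is sufficient. Without a degree bound, rank $\lfloor(N-1)/2\rfloor$ is sufficient and is necessary infinitely often. The upper bounds are existence results in exact arithmetic. The cube-root bound rests on an extremal theorem for vertex-transitive graphs, which we prove using the classification of finite simple groups.

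## 1 Introduction

He, Ong and Bai [1] combine the feature-based attention of GAT [2] with a second score, obtained from a matrix $\mathbf C=\mathbf V\mathbf V^T$ that is fitted to the adjacency matrix. To save computation, they give $\mathbf V$ only as many columns as there are classes. They compare the resulting CATs with the 1-dimensional Weisfeiler-Leman (1-WL) test [3], and they propose the search for better interventions as future work.

That search has a limit that does not depend on the objective used to fit $\mathbf V$. An intervention that respects isomorphisms must respect the automorphisms of its input. On a very symmetric graph, a matrix of small rank can do so only by being constant, and the softmax erases constants. We determine how large the rank can be while this collapse is still forced, and we show that it is the only obstruction to distinguishing connected graphs. Our contributions are as follows.

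- For every prime power $\Delta\ge3$ and infinitely many $N$, we exhibit $\Omega(N^{1/3}/\log N)$ non-isomorphic connected $\Delta$-regular graphs on which every equivariant intervention of rank below $\lfloor\theta\rfloor$ gives uniform structural attention.
- For fixed $\Delta\ge121$ and large $N$, we prove that every connected graph of degree at most $\Delta$ has a nonconstant automorphism-invariant space of functions of dimension at most $\lceil\theta\rceil$. This is the main technical result. It implies that some equivariant intervention of that rank distinguishes all these graphs. For prime powers $\Delta\ge121$, the lower bound is thus optimal up to an additive 1.
- We find the corresponding threshold for unrestricted degree, exactly for infinitely many $N$. We also show that exact minimizers of the two objectives of [1] can fail at linear rank on 6-regular graphs.

## 2 Related works

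**Structural encodings.** Zhang, Zhao and Maron [4] bound spectral invariant networks by 3-WL. Flora et al. [5] show that $\Omega(N)$ eigenspace projections can miss a distinction that 1-WL makes, and our Theorem 5 adapts their use of Cartesian products. These results concern particular encodings, whereas Theorems 1–4 concern the best possible encoding of a given rank. Chlon and Chlon [6] observe that a symmetric attention head of limited rank uses whole irreducible blocks, the constant block being free. Theorem 1(a) is an instance of this standard representation-theoretic mechanism.

**Quasirandom groups and actions.** Gowers [7] studied groups with no small nontrivial representation, and Gill [8] extended the notion to transitive actions. Our parameter $\rho$ is the real version of Gill's. Barbieri and Sabatini [9] classify the most quasirandom groups, among which $\mathrm{PSL}_2(q)$ has exponent tending to $1/3$. Their bounds are in terms of the order of the group, which can be exponential in $N$ even for graphs of degree 4. For general connected graphs of bounded degree, the earlier bounds on $\rho$ that we know come from eigenvalue multiplicities, as in [10], and have the form $N^{1-o(1)}$. We obtain the optimal exponent and, for large prime powers $\Delta$, the optimal constant.

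**Vertex stabilizers.** We use the normal quotient method, as in [11]. The idea of bounding a stabilizer through the product theorem is due to Praeger, Pyber, Spiga and Szabó [12]. Our examples are 2-arc-transitive graphs of $\mathrm{PGL}_2(q)$, a class studied by Hassani, Nochefranca and Praeger [13]. What we claim about these graphs is their extremality.

## 3 Conjoint attention with arbitrary interventions

### 3.1 Notations and preliminaries

Graphs $G=(V,E)$ are simple and connected, with $N\ge2$ nodes and adjacency matrix $\mathbf A$. The set $\mathcal N_i$ consists of $i$ and its neighbors. Implied constants may depend on $\Delta$.

Let $\rho(G)$ be the least dimension of an $\mathrm{Aut}(G)$-invariant subspace of $\mathbb R^V$ that contains a nonconstant vector. If $G$ is not vertex-transitive, the indicator of an orbit gives $\rho(G)=1$. Otherwise $\rho(G)$ is the least dimension of a nonzero invariant subspace of $\mathbf 1^\perp$.

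### 3.2 Conjoint attention layers

An intervention $\mathbf C\in\mathbb R^{V\times V}$ defines the structural scores
$$s_{ij}=\frac{\exp \mathbf C_{ij}}{\sum_{k\in\mathcal N_i}\exp \mathbf C_{ik}},\qquad j\in\mathcal N_i .$$
A CAT combines them with the GAT scores $f_{ij}$. The explicit strategy takes $\alpha_{ij}\propto f_{ij}s_{ij}$, and the implicit strategy takes a convex combination of $f_{ij}$ and $s_{ij}$. The layer computes
$$\mathbf h_i^{l+1}=\sum_{j\in\mathcal N_i}\alpha_{ij}\mathbf W^l\mathbf h_j^l+\frac{\epsilon\beta_i}{|\mathcal N_i|}\mathbf W^l\mathbf h_i^l,\qquad 0<\epsilon<1. \tag{1}$$
Equation (9) of [1] has $\beta_i=1$, while the calculation in the proof of Corollary 1 of [1] has $\beta_i=\alpha_{ii}$.

We allow a larger class that contains both forms. A *conjoint network* has finitely many layers
$$\mathbf h_i^{l+1}=\Phi_l\big(\mathbf h_i^l,\ \{\!\{(\mathbf h_j^l,s_{ij}):j\in\mathcal N_i\setminus\{i\}\}\!\}\big),$$
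with arbitrary functions $\Phi_l$, followed by an arbitrary function of the multiset of final states.

### 3.3 Equivariant interventions

An *equivariant rule* assigns a matrix $\mathbf C(G)$ to each graph so that $\mathbf C(G')_{\pi(i)\pi(j)}=\mathbf C(G)_{ij}$ for every isomorphism $\pi:G\to G'$. This is the usual requirement on a relative positional encoding [5]. It holds whenever $\mathbf C$ is the unique minimizer of an objective that ignores node names. We do not require $\mathbf C$ to be symmetric or computable.

A rule is *complete* on a class of graphs if some conjoint network, run on constant input features, gives different outputs on all non-isomorphic members. Let $r(N,\Delta)$ be the least $r$ such that an equivariant rule of rank at most $r$ is complete on the connected $N$-node graphs of maximum degree at most $\Delta$. Write $r(N)$ when the degree is unrestricted.

## 4 Theoretical analysis

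We first show that $\rho(G)$ is the rank at which an intervention can begin to carry information. All proofs are in the appendix.

**Theorem 1.**

*(a) Let $G$ be vertex-transitive, and let an equivariant rule satisfy $\operatorname{rank}\mathbf C(G)<\rho(G)$. Then $s_{ij}=1/|\mathcal N_i|$ for all $j\in\mathcal N_i$. In particular, the explicit strategy gives $\alpha_{ij}=f_{ij}$ for all features and weights.*

*(b) There is an equivariant rule $\mathbf C(G)=\mathbf V\mathbf V^T$ of rank at most $\rho(G)$, equal to zero on complete graphs, that is complete on all connected graphs. One layer (1) of width one with $\beta_i=\alpha_{ii}$, followed by a sum, suffices.*

It remains to determine how large $\rho$ can be.

**Theorem 2.** *For each $\Delta\ge121$ there is an $N_0$ such that every connected graph with $N\ge N_0$ nodes and maximum degree at most $\Delta$ satisfies*
$$\rho(G)^3-\rho(G)\le\Delta(\Delta-1)N .$$

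**Theorem 3.** *Fix a prime power $\Delta\ge3$. Let $q=\Delta^e$ with $e$ odd and sufficiently large, and let*
$$N=\frac{q^3-q}{\Delta(\Delta-1)} .$$
*There are $\Omega(q/\log q)$ pairwise non-isomorphic, connected, vertex-transitive, $\Delta$-regular graphs with $N$ nodes and $\rho(G)\ge q-1$.*

Together, these theorems locate the threshold.

**Corollary 1.** *Let $\theta=(\Delta(\Delta-1)N)^{1/3}$.*

*(a) For fixed $\Delta\ge121$ and all large $N$, we have $r(N,\Delta)\le\lceil\theta\rceil$.*

*(b) For $\Delta$ and $N$ as in Theorem 3, we have $r(N,\Delta)\ge\lfloor\theta\rfloor$.*

*(c) For every fixed $\Delta\ge3$, we have $\max_{n\le N}r(n,\Delta)=\Theta(N^{1/3})$.*

The degree bound cannot be dropped.

**Theorem 4.** *For $N\ge3$, we have $r(N)\le\lfloor(N-1)/2\rfloor$. Equality holds if $N>9$ is an even power of a prime $p\equiv3\pmod4$.*

Finally, consider the matrix factorization (MF) and self-expressiveness (SC) objectives of [1]. We read them in matrix form, with $\mathbf V\in\mathbb R^{N\times r}$, as
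$$\|\mathbf A-\mathbf V\mathbf V^T\|_F^2\qquad\text{and}\qquad\|\mathbf A-\mathbf V\mathbf V^T\mathbf A\|_F^2 .$$
The next result does not assume equivariance.

**Theorem 5.** *Let $N\ge63$ be an odd multiple of 21. There are two connected 6-regular graphs on the same $N$ nodes, with different numbers of triangles, such that the following holds for either objective and every $1\le r\le N/21$. The graphs have the same global minimizers $\mathbf V$. For each minimizer, every conjoint network with constant input features gives the same output on both graphs.*

## 5 Discussions

### 5.1 Comparisons between fitted and optimal interventions

At any fixed rank, no equivariant replacement for MF or SC makes CATs complete, even on connected cubic graphs. There is nevertheless a polynomial gap between these objectives and the best rule. On 6-regular graphs they can fail at rank $N/21$, while some rule succeeds at rank $O(N^{1/3})$.

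### 5.2 Potential limitations of the results

First, the lower bounds on $r(N,\Delta)$ and $r(N)$ require the whole matrix to be deterministic and equivariant. Random initialization or arbitrary tie-breaking can avoid them. Theorem 5 covers every global minimizer, but it does not cover joint training with a prediction loss.

Second, the rule in Theorem 1(b) stores the isomorphism type in a real scale factor. Its purpose is to show that the lower bounds cannot be raised, and we make no claim about its efficiency or stability. The thresholds also depend on the softmax: a network that could read raw entries of $\mathbf C$ could read the same factor at rank one.

Third, Theorem 1(b) fails for layers (1) with $\beta_i=1$. From constant features, such layers cannot separate regular graphs of equal order and degree under any intervention, because the scores sum to one.

Fourth, the constants match only for prime powers $\Delta\ge121$, along the orders in Theorem 3. We have not optimized 121 or estimated $N_0$.

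## 6 Conclusion

In this paper, we have determined the worst-case rank that an equivariant structural intervention needs to distinguish connected graphs. It has order $N^{1/3}$ for every fixed degree bound $\Delta\ge3$, and it reaches $(N-1)/2$ for unrestricted degree. The optimal constants for the remaining fixed degrees, and the transition as $\Delta$ grows with $N$, remain open.

## A Proof of Theorem 1

(a) The matrix $\mathbf C$ commutes with $\mathrm{Aut}(G)$. By transitivity its column sums are equal, so it maps $\mathbf 1^\perp$ into itself. The image $\mathbf C(\mathbf 1^\perp)$ is invariant and has dimension less than $\rho(G)$, so it is zero. Hence every row of $\mathbf C$ is constant.

(b) Each graph has an $\mathrm{Aut}(G)$-invariant positive semidefinite matrix $\mathbf P$ of rank $\rho(G)$ such that $\mathbf P_{ij}\le\mathbf P_{ii}$ for all $i,j$, with strict inequality for some adjacent pair.

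- If $G$ is not vertex-transitive, take $\mathbf P=\mathbf 1_O\mathbf 1_O^T$ for an orbit $O$. Some edge leaves $O$.
- Otherwise, take the orthogonal projector onto a smallest nonzero invariant subspace of $\mathbf 1^\perp$. Its diagonal is constant, so $\mathbf P_{ij}\le\mathbf P_{ii}$, with equality only if columns $i$ and $j$ agree. Equality on every edge would make all columns equal, and then $\mathbf P\mathbf 1=0$ would force $\mathbf P=0$.

Use the explicit strategy with input 1, weight $\mathbf W=1$ and $\mathbf C=t\mathbf P$. The scores $f_{ij}$ are uniform, so $\alpha_{ij}=s_{ij}$. The sum of the outputs is
$$F_G(t)=N+\epsilon\sum_i\frac1{|\mathcal N_i|}\Big(\sum_{j\in\mathcal N_i}\exp\big(t(\mathbf P_{ij}-\mathbf P_{ii})\big)\Big)^{-1},$$
which is strictly increasing in $t$.

Give complete graphs $t=0$. Their outputs $N+\epsilon/N$ are distinct. Enumerate representatives of the other isomorphism types, and choose for each a $t>0$ whose output avoids the countably many values already used. Transport $t\mathbf P$ to isomorphic graphs. Since $\mathbf P$ is invariant, the result does not depend on the isomorphism chosen. $\square$

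## B Proof of Theorem 2

### B.1 Results used

We use the classification of finite simple groups, their order formulas, and the following results.

**(R1)** [14] If a nonabelian finite simple group $T$ has a proper subgroup of index $m$, then $|\mathrm{Out}(T)|=O(\log m)$.

**(R2)** For each bound on the Lie rank, there are $c,\delta>0$ such that every finite simple group $T$ of Lie type within that bound has these properties.

- Every generating set $S$ satisfies $S^3=T$ or $|S^3|\ge|S|^{1+\delta}$ [15].
- Every nontrivial irreducible character satisfies $|\chi(g)|\le c|T|^{-\delta}\chi(1)$ for $g\ne1$ [16].
- Unless $T\cong\mathrm{PSL}_2(q)$, some nontrivial irreducible character has degree at most $c|T|^{3/10}$. This is read from the degrees in [17, 18]. The extreme families are $\mathrm{PSp}_4$ and the Suzuki groups.

**(R3)** (Dickson [19].) A finite subgroup of $\mathrm{PGL}_2(\overline{\mathbb F}_p)$ of order greater than 60 has one of three types.

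- *Toral:* it is cyclic or dihedral, with a cyclic subgroup of index at most 2 and order prime to $p$.
- *Affine:* it fixes a point of the projective line and has order divisible by $p$.
- *Subfield:* it is conjugate to $\mathrm{PSL}_2(q_0)$ or $\mathrm{PGL}_2(q_0)$ for a power $q_0$ of $p$.

**(R4)** (Scott [20].) Let $T$ be nonabelian simple. A subgroup of $T^k$ that projects onto every factor is a direct product of diagonal copies of $T$, one for each block of a partition of the factors.

### B.2 A reformulation

Fix $\Delta\ge121$. Call a transitive permutation group $\Gamma$ on $N\ge2$ points *admissible* if it preserves a connected graph of degree at most $\Delta$ on those points. Let $\rho(\Gamma)$ be the least dimension of a nonzero real invariant subspace of $\mathbf 1^\perp$, and let $\Gamma_v$ be a point stabilizer. We prove that there is a constant $B=B(\Delta)$ such that every admissible group satisfies
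$$\rho(\Gamma)\le B\qquad\text{or}\qquad\rho(\Gamma)^3-\rho(\Gamma)\le\Delta(\Delta-1)N. \tag{2}$$
This gives Theorem 2 with $N_0=B^3$, since graphs that are not vertex-transitive have $\rho=1$.

As $\rho(\Gamma)<N$, we may always assume that $N$ is large. In particular, any estimate $\rho(\Gamma)=o(N^{1/3})$ proves (2).

**Lemma 1.** *Let $\Gamma$ be admissible.*

*(a) If $L\le\Gamma$ is transitive, then $\rho(\Gamma)\le|\Gamma:L|\,\rho(L)$.*

*(b) If a real representation $Y$ of $\Gamma$ has a vector fixed by $\Gamma_v$ but not by $\Gamma$, then $\rho(\Gamma)\le\dim Y$. In particular, if $\Gamma$ is transitive on a set of size $m$ and $\Gamma_v$ is not, then $\rho(\Gamma)\le m-1$.*

*(c) Every simple quotient of a subgroup of $\Gamma_v$ embeds in $\mathrm{Sym}(\Delta)$. In particular, every prime dividing $|\Gamma_v|$ is at most $\Delta$.*

*Proof.* (a) Add the translates of an $L$-invariant subspace by coset representatives.

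(b) Let $y$ be the vector. The functions $gv\mapsto\xi(gy)$, for $\xi\in Y^*$, form an invariant space containing a nonconstant function. Project this space to $\mathbf 1^\perp$. For the second statement, let $Y$ be the zero-sum functions on the given set.

(c) Let $L\le\Gamma_v$ be minimal with the given simple quotient. By connectivity, $L$ fixes some node and moves one of its neighbors. The stabilizer of that neighbor is a proper subgroup of $L$ of index at most $\Delta$. Its image in the quotient is proper, by minimality. The action on the cosets of this image gives the embedding. $\square$

### B.3 Almost simple groups other than $\mathrm{PSL}_2$

Suppose that $T\le\Gamma\le\mathrm{Aut}(T)$, where $T$ is nonabelian simple and transitive. Since $N\le|T|$, we may ignore finitely many $T$. By (R1) and Lemma 1(a),
$$\rho(\Gamma)=O(\rho(T)\log N). \tag{3}$$

Fix a prime $\ell>\Delta$. If $\ell$ divides $|T|$ and $T$ acts faithfully on $m$ points, then
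$$\rho(T)\le m^\ell. \tag{4}$$
Indeed, an element of order $\ell$ has a cycle $(x_1\,\dots\,x_\ell)$. The tuples $(x_1,\dots,x_\ell)$ and $(x_2,\dots,x_\ell,x_1)$ lie in one $T$-orbit. Any element taking the first to the second has order divisible by $\ell$, so it is not in $T_v$. Lemma 1(b) now applies to this orbit.

**Alternating groups.** If $T=\mathrm{Alt}(n)$, the $\ell$-part of $|T|$ divides $N$, so $N\ge\ell^{\lfloor n/\ell\rfloor}$. By (4), $\rho(T)=O(\log^\ell N)$.

**Classical groups of large dimension.** Let the natural module have dimension $n$ over $\mathbb F_q$, or over $\mathbb F_{q^2}$ in the unitary case. Put $b=\lfloor n/2\rfloor-1$. By the order formulas,
$$D=\prod_{i=1}^b(q^{2i}-1)\ge q^{b^2}$$
divides $d|T|$ for some $d\le n$.

Let $u\le\Delta$ be a prime not dividing $q$, and put $a=q^{2(u-1)}$. Then $a\equiv1\pmod u$, and $a\equiv1\pmod8$ if $u=2$. By lifting the exponent, the $u$-part of $a^i-1$ is at most $(a-1)i\le q^{2\Delta}n$. The same bound holds for its divisor $q^{2i}-1$.

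By Lemma 1(c), the part of $D$ made of primes greater than $\Delta$ divides $dN$. Therefore
$$N\ge\frac{q^{b^2}}{n\,(q^{2\Delta}n)^{\Delta n}}\ge q^{n^2/5}$$
for $n\ge n_0(\Delta)$, uniformly in $q$. Enlarge $n_0$ so that $n_0\ge40\ell$ and $\ell$ divides $|T|$. Applying (4) to the projective points gives $\rho(T)\le q^{2n\ell}\le N^{1/4}$.

**Groups of bounded Lie rank.** All remaining groups have Lie rank bounded in terms of $\Delta$. Following [12], let $S=\{g\in T:gv\in\mathcal N_v\}$. This set contains $T_v$ and generates $T$, by connectivity. Every element of $S^3$ moves $v$ by distance at most 3, so
$$|S^3|\le(\Delta+1)^3|T_v|.$$
If $N>(\Delta+1)^3$, then $S^3\ne T$, and (R2) gives $|T_v|^\delta\le(\Delta+1)^3$. Thus
$$|T_v|=O(1),\qquad |T|=O(N). \tag{5}$$
This also holds for $T=\mathrm{PSL}_2(q)$.

For any other $T$, take a nontrivial irreducible character $\chi$ of degree $O(|T|^{3/10})$. By (R2) and (5), $\sum_{g\in T_v}\chi(g)>0$ when $N$ is large, so $T_v$ fixes a nonzero vector. Regarding the representation as real, Lemma 1(b) gives $\rho(T)\le2\chi(1)=O(N^{3/10})$.

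In all these cases, (3) proves (2).

### B.4 Almost simple groups with socle $\mathrm{PSL}_2(q)$

Keep the assumptions of B.3, with $T=\mathrm{PSL}_2(q)$ and $q$ a large power of $p$. Put $H=T_v$. We have $\Gamma\le\mathrm{P\Gamma L}_2(q)$, and $|\Gamma_v|=O(\log q)$ by (5). Hence $\Gamma_v$ is intransitive on the $q+1$ projective points, and $\rho(\Gamma)\le q$. Since
$$q^3-q=\gcd(2,q-1)\,|H|\,N,$$
statement (2) follows whenever
$$\gcd(2,q-1)\,|H|\le\Delta(\Delta-1). \tag{6}$$
We prove (6) with one exception, which we then treat separately. We may assume that $|H|>60$.

Attach to each node $w$ a nonempty set $F_w\subset\mathbb P^1(\overline{\mathbb F}_p)$. If $T_w$ is toral, let $F_w$ be the common pair of fixed points of its elements of order greater than 2. Otherwise, let $F_w$ consist of the points fixed by some element of order $p$ in $T_w$. Then $F_{gw}=gF_w$ and $|F_w|=O(1)$.

These sets are not all equal. If they were, the large simple group $T$ would preserve a bounded set and hence fix it pointwise, whereas $T$ fixes no point. By connectivity we may choose adjacent $v,w$ with $F_v\ne F_w$. Put $K=T_v\cap T_w$, so that
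$$|H|\le\Delta|K|.$$

**Toral type.** An element of $K$ of order greater than 2 would force $F_v=F_w$. Hence $|K|\le4$, and (6) holds.

**Subfield type.** Here $F_v$ and $F_w$ are projective images of $\mathbb P^1(\mathbb F_{q_0})$. Three points determine such a subline, so $|F_v\cap F_w|\le2$. We claim that
$$|K|\le\max\{60,\,2(q_0+1)\}.$$
If $p\nmid|K|$, this follows from (R3), because elements of $\mathrm{PGL}_2(q_0)$ have order at most $q_0+1$.

Otherwise, take $u\in K$ of order $p$. Its unique fixed point $x$ lies in $F_v\cap F_w$. Since $u$ preserves this intersection and fixes no second point, the intersection is $\{x\}$. Thus $K$ fixes $x$. An element of $\mathrm{PGL}_2(q_0)$ with exactly two fixed points, one of them rational, has both rational. A nontrivial element of $K$ of order prime to $p$ would therefore have its second fixed point in both sublines, which is impossible. So $K$ is a $p$-group and $|K|\le q_0$, proving the claim.

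If $|K|\le60$, then $2|H|\le120\Delta\le\Delta(\Delta-1)$. If $|K|>60$, then $q_0\ge30$ and
$$\Delta\ge\frac{|H|}{|K|}\ge\frac{q_0(q_0-1)}4\ge4q_0+5\ge2|K|+1 .$$
Again $2|H|\le2\Delta|K|\le\Delta(\Delta-1)$.

**Affine type.** The point fixed by $H$ is rational, so after conjugation we may take it to be $\infty$. The elements of $H$ are maps $x\mapsto ax+b$ with $a$ a square in $\mathbb F_q^*$. Let $U\ne0$ be the additive group of translations in $H$, and let $t$ be the number of multipliers $a$. The multipliers act freely on $U\setminus\{0\}$. Hence $|H|=t|U|$, and $t$ divides $|U|-1$.

The group $K$ fixes two points, so it contains no nontrivial translation. Thus $|U|\le|H:K|\le\Delta$, and
$$|H|\le\Delta(\Delta-1). \tag{7}$$
If $t\ne|U|-1$, then $t\le(|U|-1)/2$. So (6) holds unless $q$ is odd and $t=|U|-1$.

**The exceptional case.** Let $\eta$ be the quadratic character of $\mathbb F_q$, with $\eta(0)=0$. The multipliers are squares and act transitively on $U\setminus\{0\}$. Hence $\eta$ is constant on this set, and in particular $\eta(-1)=1$.

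An element of $\Gamma_v$ normalizes $H$. It therefore has the form $x\mapsto ax^\sigma+b$, where $\sigma$ is a field automorphism and $aU^\sigma=U$. This forces $\eta(a)=1$. Consequently $\Gamma=T\Gamma_v$ lies in the group generated by $T$ and the field automorphisms.

That group acts on the $(q+1)$-dimensional real space
$$\{\varphi:\mathbb F_q^2\setminus\{0\}\to\mathbb R\ :\ \varphi(ax)=\eta(a)\varphi(x)\text{ for all }a\ne0\},$$
because $-I$ acts trivially. Choose a representative $x_i$ of each projective point. In these coordinates the action is by signed permutation matrices, and it commutes with Paley's conference matrix $Q_{ij}=\eta(\det(x_i,x_j))$. This matrix is symmetric, has zero diagonal and satisfies $Q^2=qI$. Its $\sqrt q$-eigenspace $Y$ thus has dimension $(q+1)/2$ and character
$$\psi(g)=\tfrac12\operatorname{tr}(g)+\tfrac1{2\sqrt q}\operatorname{tr}(gQ).$$

A nonidentity element of $\mathrm{P\Gamma L}_2(q)$ fixes at most $\sqrt q+1$ projective points, since one that fixes three is conjugate to a field automorphism. Also $|\operatorname{tr}(gQ)|\le q+1$. Hence $|\psi(g)|=O(\sqrt q)$ for $g\ne1$, and
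$$\sum_{g\in\Gamma_v}\psi(g)\ge\frac{q+1}2-O(\sqrt q\log q)>0 .$$
So $\Gamma_v$ fixes a nonzero vector of $Y$. The group $T$ fixes none, because $\mathrm{SL}_2(q)$ is transitive on nonzero vectors and $\eta$ is nontrivial. Lemma 1(b) and (7) give
$$\rho(\Gamma)^3\le\frac{(q+1)^3}8\le\frac{q^3-q}2=|H|N\le\Delta(\Delta-1)N .$$
This proves (2) for every almost simple admissible group with transitive socle.

### B.5 General groups

Take a normal subgroup of $\Gamma$ that is maximal among the intransitive ones. The group induced on its orbits is admissible, because the quotient graph is connected and has degree at most $\Delta$. Invariant spaces lift from the quotient, so (2) for the quotient implies (2) for $\Gamma$. We may therefore assume that every nontrivial normal subgroup of $\Gamma$ is transitive. Let $M$ be a minimal normal subgroup.

If $M$ is abelian, it is regular, and the graph is a Cayley graph of $M$. The stabilizer acts by automorphisms of $M$, and it acts faithfully on the generating set formed by the neighbors of the identity. Thus $|\Gamma:M|\le\Delta!$. Since $\rho(M)\le2$, we obtain $\rho(\Gamma)\le2\Delta!$.

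Otherwise $M=T_1\times\dots\times T_k$, with each $T_i$ isomorphic to a nonabelian simple group $T$. Since $\Gamma=M\Gamma_v$, the group $\Gamma_v$ permutes the factors transitively. It normalizes $M_v$, so the projections of $M_v$ to the factors all have the same index $m$.

**Case $m=1$.** Lemma 1(c) gives $|T|\le\Delta!$. The blocks in (R4) have a common size, which is at least 2 because $M_v\ne M$. Hence $N\ge|T|^{k/2}$.

For $i\ne j$, consider the functions invariant under all factors other than $T_i$ and $T_j$. This space has dimension at most $|T|^2$, and it contains a nonconstant function when $i$ and $j$ share a block. The sum of these spaces is $\Gamma$-invariant. Thus $\rho(\Gamma)\le k^2|T|^2=O(\log^2N)$.

**Case $m>1$ and $k\ge3$.** We have $m\ge5$ and $N\ge m^k$. The functions invariant under all factors other than $T_i$ form a space of dimension $m$. Adding these spaces gives
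$$\rho(\Gamma)\le km\le3m^{k/3}\le3N^{1/3}.$$
This proves (2), because $27\le\Delta(\Delta-1)$.

**Case $m>1$ and $k\le2$.** Suppose that the centralizer $Z$ of $M$ in $\Gamma$ is nontrivial. It is normal, hence transitive, so $(M\times Z)_v$ projects onto $M$. Lemma 1(c) then gives $N\le|M|\le(\Delta!)^2$.

We may therefore assume that $\Gamma\le\mathrm{Aut}(M)$. Sections B.3 and B.4 cover $k=1$. If $k=2$, then $T_1$ acts admissibly on the $m$ orbits of $T_2$, so those sections give $\rho(M)=O(m^{1/3})$. By (R1),
$$|\Gamma:M|\le2|\mathrm{Out}(T)|^2=O(\log^2m).$$
Since $N\ge m^2$, Lemma 1(a) gives $\rho(\Gamma)=O(N^{1/6}\log^2N)$. This completes the proof of (2). $\square$

## C Proof of Theorem 3

**Construction.** Let $p$ be the characteristic of $\mathbb F_q$. Put $\Gamma=\mathrm{PGL}_2(q)$, $T=\mathrm{PSL}_2(q)$ and
$$H=\{x\mapsto ax+b:\ a\in\mathbb F_\Delta^*,\ b\in\mathbb F_\Delta\}.$$
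We have $TH=\Gamma$. For even $q$ this holds because $T=\Gamma$. For odd $q$ it holds because $e$ is odd, so a nonsquare of $\mathbb F_\Delta$ remains a nonsquare in $\mathbb F_q$.

Call $\lambda\in\mathbb F_q^*$ *generic* if $\tau_\lambda=(2+1/\lambda)^2$ lies in no proper subfield of $\mathbb F_q$. There are $q-O(\sqrt q)$ generic elements. Let $g_\lambda$ be the involution $x\mapsto\lambda/x$. Define $G_\lambda$ on the $N$ left cosets of $H$ by joining $yH$ and $y'H$ when $y^{-1}y'\in Hg_\lambda H$. Write $v$ for the node $H$.

The group $H\cap g_\lambda Hg_\lambda$ consists of the maps $x\mapsto ax$ with $a\in\mathbb F_\Delta^*$. Hence $H$ acts on the neighbors of $v$ as it does on $\mathbb F_\Delta$. The degree is therefore $\Delta$, and this action is 2-transitive.

**Connectivity.** Let $\lambda$ be generic, and put $L=\langle H,g_\lambda\rangle$. With $u:x\mapsto x+1$, this group contains
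$$z_\lambda=u\,g_\lambda u\,g_\lambda=\begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1/\lambda&1\end{pmatrix}\in T.$$
The conjugacy invariant $\operatorname{tr}^2/\det$ of this element equals $\tau_\lambda$.

For an element of order at most 60, this invariant has bounded degree over $\mathbb F_p$. Hence $|L|>60$ for large $e$. The group $L$ is not affine, since it fixes no point. It is not toral, since it contains a $p$-group of order $\Delta\ge3$. So it has subfield type, with $\tau_\lambda\in\mathbb F_{q_0}$.

Genericity makes $q_0$ a power of $q$, and comparing orders gives $q_0=q$. Thus $L$ has index at most 2 in $\Gamma$ and contains $T$. It follows that $L=TH=\Gamma$, so $G_\lambda$ is connected.

**Invariant subspaces.** The irreducible complex representations of $\mathrm{PGL}_2(q)$ have degrees $1$, $q-1$, $q$ and $q+1$. Those of degree 1 are trivial on $T$. Since $T$ is transitive on the nodes, none of them occurs in $\mathbf 1^\perp$. Hence $\rho(G_\lambda)\ge q-1$.

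**Isomorphism types.** We use the theorem of Trofimov and Weiss [21, Theorem 6]: in a finite connected vertex-transitive graph whose vertex stabilizer is 2-transitive on the neighbors, the order of that stabilizer is bounded in terms of the degree.

Fix one of our graphs $G$. The theorem gives $|\mathrm{Aut}(G)|=O(N)=O(|T|)$. Two subgroups of $\mathrm{Aut}(G)$ isomorphic to $T$ therefore intersect in a subgroup of bounded index in each. Since $T$ is large and simple, they coincide.

Suppose that $G_\lambda\cong G$, and choose an isomorphism fixing $v$. By the preceding paragraph, conjugation by it induces an automorphism of $T$. As $\mathrm{Aut}(T)=\mathrm{P\Gamma L}_2(q)$, the invariant $\operatorname{tr}^2/\det$ of the image of $z_\lambda$ is a Galois conjugate of $\tau_\lambda$.

Now $z_\lambda$ moves $v$ by distance at most 2 in $G_\lambda$. Its image is thus one of at most $(\Delta+1)^2|H|$ elements of $T$ determined by $G$. This leaves $O(\log q)$ possibilities for $\tau_\lambda$, and each comes from at most two values of $\lambda$. There are therefore $\Omega(q/\log q)$ isomorphism types. $\square$

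## D Proof of Corollary 1

(a) If $\rho\ge2$, then $(\rho-1)^3<\rho^3-\rho$. Theorem 2 therefore gives $\rho(G)\le\lceil\theta\rceil$, and Theorem 1(b) supplies the rule.

(b) Here $\theta^3=q^3-q$, so $\lfloor\theta\rfloor=q-1$. At any smaller rank, Theorem 1(a) gives $s_{ij}=1/(\Delta+1)$ on all the graphs of Theorem 3. By induction on the layers, all nodes of all these graphs have the same state. The graphs have the same order, so their outputs agree.

(c) For the upper bound, apply (a) with $\max\{\Delta,121\}$. For the lower bound, apply (b) with degree 3. Consecutive orders in that family have bounded ratio. $\square$

## E Proof of Theorem 4

A connected graph that is not complete has at least three distinct adjacency eigenvalues. If it is vertex-transitive, then $\mathbf 1^\perp$ contains at least two eigenspaces, and each is invariant. Hence $\rho(G)\le(N-1)/2$. Graphs that are not vertex-transitive have $\rho(G)=1$, and complete graphs receive the zero matrix in Theorem 1(b). This proves the upper bound.

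For the stated orders, the Paley and Peisert graphs are non-isomorphic, self-complementary and arc-transitive [22]. Each is strongly regular of degree $(N-1)/2$, with two nontrivial eigenspaces of dimension $(N-1)/2$. Each automorphism group has three orbits on ordered pairs, so its commuting algebra has dimension three. The two eigenspaces are therefore irreducible, and $\rho=(N-1)/2$. The argument for Corollary 1(b) now applies. $\square$

## F Proof of Theorem 5

Write $N=7n$ with $n=6b+3$ and $b\ge1$. Let $Y_1$ and $Y_2$ be the complements of $C_7$ and $C_3\sqcup C_4$, on the same seven nodes. They are connected and 4-regular, with 7 and 6 triangles respectively. The Cartesian products $G_a=Y_a\,\square\,C_n$ are connected and 6-regular, with $7n$ and $6n$ triangles.

Let $\mathcal E$ be the space of vectors that are constant on each copy of $Y_a$. The two adjacency matrices preserve $\mathcal E$ and agree on it, with eigenvalues $4+2\cos(2\pi j/n)$. The $2b+1=N/21$ eigenvalues with $|j|\le b$ exceed 5. The nontrivial eigenvalues of $Y_a$ lie in $[-3,1]$, so all eigenvalues on $\mathcal E^\perp$ have absolute value at most 5.

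For $r\le N/21$, the $r$ largest singular values are thus positive eigenvalues. Let $\Lambda$ be their diagonal matrix, and let $\mathbf U$ hold corresponding orthonormal eigenvectors. MF attains the Eckart-Young lower bound at $\mathbf V=\mathbf U\Lambda^{1/2}$, and SC attains it at $\mathbf V=\mathbf U$.

At any global minimizer, $\mathbf V\mathbf V^T$ or $\mathbf V\mathbf V^T\mathbf A$, respectively, is therefore a truncated singular value decomposition of $\mathbf A$. Its column space has dimension $r$ and lies in $\mathcal E$, so the columns of $\mathbf V$ lie in $\mathcal E$. On such matrices $\mathbf V$, the objectives for $G_1$ and $G_2$ differ at most by a constant. The minimizers hence coincide.

For a common minimizer, $\mathbf C_{ij}$ depends only on the copies containing $i$ and $j$. In both graphs, each node has four neighbors in its own copy and one in each adjacent copy. By induction on the layers, the state of a node depends only on its copy and is the same in both graphs. The outputs agree. $\square$
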